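\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Random Matching as Entropy Maximization\\ over a Random Transportation Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the expected maximum weight of a matching with independent random edge weights is given, up to an explicit error, by a concave transportation problem with a deterministic objective and independent exponential marginals. The edge laws are arbitrary and may all differ. The error is governed by one number $\eta$, essentially the largest probability that a given edge has positive weight.
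First, for bipartite graphs the transportation value is always a lower bound, and its relative error is at most $2\sqrt\eta$. The exponent is optimal.
Second, for arbitrary graphs with weights in $[0,1]$ the error is at most $4\eta^{1/3}$ per vertex, with no assumption on degrees or symmetry.
Third, the value reduces to a deterministic convex program whose optimality conditions are the M\'ezard--Parisi cavity equations. This gives the matching number of every sparse stochastic block model. It also identifies the random assignment problem in pseudo-dimension $d$ with the maximization of R\'enyi entropy of order $1+1/d$ under uniformly random marginals, and gives a polynomial convergence rate for every $d>0$.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} R\'enyi entropy $\cdot$ Transportation polytope $\cdot$ Random marginals $\cdot$ Random assignment $\cdot$ Cavity method $\cdot$ Karp--Sipser formula

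\smallskip
\noindent\textbf{Mathematics Subject Classification (2020):} 60C05 $\cdot$ 90C27 $\cdot$ 05C80 $\cdot$ 94A17

\section{Introduction}

Let $\mathcal S_{\mu,\nu}$ be the transportation polytope of couplings of two probability vectors $\mu$ and $\nu$. Bertrand~\cite{Ber} describes the coupling that maximizes the R\'enyi entropy
\[
H_\alpha(\pi)=\frac1{1-\alpha}\log\sum_{u,v}\pi_{uv}^\alpha
\]
for $\alpha=2$. He also computes how often it has an additive form when $\mu$ and $\nu$ are drawn uniformly from their simplices, that is, as normalized vectors of independent exponential variables. We show that, with these random marginals, the maximal entropy computes the value of the random assignment problem, in which the marginals are fixed and the costs are random. This is one case of a general principle: the randomness of a matching problem can be moved from its edges to its vertices.

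Consider vertices $1,\dots,n$ with integer capacities $b_i\ge1$, and put $|b|=\sum_ib_i$. A \emph{cell} is an unordered pair $e=ij$ of distinct vertices. Each cell carries a finite measure $\Lambda_e$ on $(0,\infty)$ with finite first moment. We write
\[
\bar\Lambda_e(t)=\Lambda_e((t,\infty)),\qquad \eta=\max_e\bar\Lambda_e(0).
\]
The instance is \emph{bipartite} if the vertices split into rows and columns, and $\Lambda_e=0$ unless $e$ joins a row to a column. Let $G$ be the Poisson process with intensity $\Lambda=(\Lambda_e)$. Its points $g=(e,w)$ are called \emph{items}, and $w$ is the weight of $g$.

\begin{problem}[Random weights, fixed marginals]\label{pb:V}
Find
\[
V(G,b)=\max\{w(M):M\subseteq G,\ \deg_M(i)\le b_i\text{ for all }i\},
\]
where $w(M)$ is the total weight of the matching $M$ and $\deg_M(i)$ counts its items at $i$.
\end{problem}

For $b\equiv1$ only the heaviest item of a cell matters. Problem~\ref{pb:V} is then exactly maximum-weight matching with arbitrary independent integrable weights $w_e\ge0$ such that $\PP(w_e=0)\ge e^{-\eta}$: take $\bar\Lambda_e(t)=-\log\PP(w_e\le t)$.

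Define the concave functions
\[
\Phi_e(s)=\int_0^\infty\min\{s,\bar\Lambda_e(t)\}\,dt .
\]
Equivalently, $\Phi_e(s)$ is the largest first moment of a measure $\Lambda'\le\Lambda_e$ of mass at most $s$.

\begin{problem}[Fixed objective, random marginals]\label{pb:W}
Let $\xi_1,\dots,\xi_n$ be independent, where $\xi_i$ is a sum of $b_i$ independent standard exponential variables. Find
\[
W(\xi)=\max\Big\{\sum_e\Phi_e(\pi_e):\ \pi\ge0,\ \sum_{e\ni i}\pi_e\le\xi_i\text{ for all }i\Big\}.
\]
\end{problem}

The objective is a generalized entropy. The extreme-value laws correspond to the tails $\bar\Lambda_e(t)=\lambda(1-(\alpha-1)t)_+^{1/(\alpha-1)}$ with $\alpha>0$, for which
\[
\Phi_e(s)=\frac{s-\lambda^{1-\alpha}s^\alpha/\alpha}{\alpha-1},\qquad 0\le s\le\lambda.
\]
Thus Weibull, Gumbel and Fr\'echet weights lead to the entropies of order $\alpha>1$, $\alpha=1$ (as a limit) and $\alpha<1$.

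\paragraph{Relation to the random assignment literature.}
M\'ezard and Parisi~\cite{MP} predicted the limiting optimum for i.i.d.\ costs with $\PP(c\le t)\sim t^d$, where $d$ is called the pseudo-dimension. Aldous~\cite{Ald} proved the case $d=1$. Exact formulas followed for exponential costs~\cite{LW,NPS}, including capacities and rates of product form~\cite{W10}. W\"astlund~\cite{W12} proved convergence for $d\ge1$, and Larsson~\cite{Lar} for $d<1$. For $d\ne1$ we know of no earlier polynomial rate. Recent work on the i.i.d.\ model concerns fluctuations~\cite{Mor} and positive temperature~\cite{Shk}.

For sparse graphs, Karp and Sipser~\cite{KS} found the matching number of $G(n,c/n)$. The local weak convergence method~\cite{GNS,BLS,ELMP} treats many other models, weighted or not. It requires a sequence of graphs with a local limit, and describes the answer through a fixed-point equation on a tree. For stochastic block models, existence of the limit follows from~\cite{BLS}. Brandenberger, Chin, Sheffield and Shyamal~\cite{BCSS} evaluate it in several regimes, show that the Karp--Sipser algorithm is not optimal in general, and leave the general value undetermined. The results below hold for each finite instance, and use neither local limits nor uniqueness of a fixed point.

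Our proof borrows three ideas. The first is to differentiate along an interpolation between two models~\cite{GT,BGT}, although our path, which multiplies edges and capacities together, is different. The second is that a small random perturbation removes correlations~\cite{Mon}; our perturbation is close to W\"astlund's extra vertex~\cite{W09}. The third is Shapley's complementarity of rows and columns~\cite{Sha}.

\paragraph{Contributions.}
Write $\E V$ and $\E W$ for the expected values of the two problems.
\begin{enumerate}
\item \textbf{Bipartite instances.} For all sizes, capacities and edge laws (Theorem~\ref{th:bip}),
\[
(1-2\sqrt\eta)\,\E V\le\E W\le\E V.
\]
\item \textbf{Arbitrary instances.} If all weights are at most $1$ (Theorem~\ref{th:gen}),
\[
-4\eta^{1/3}|b|\le\E V-\E W\le\eta^{1/2}n.
\]
\item \textbf{Explicit formulas.} Both values are approximated by a convex program in $n$ functions of one variable (Corollary~\ref{cor:P}). We deduce the probability that a given pair is matched (Proposition~\ref{prop:prob}), a Karp--Sipser formula for arbitrary small edge probabilities (Corollary~\ref{cor:KS}), and a R\'enyi entropy formula for random assignment (Theorem~\ref{th:renyi}).
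\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:structure} proves a deterministic identity for optimal matchings, and Section~\ref{sec:path} turns it into an interpolation. Sections~\ref{sec:bip} and~\ref{sec:gen} bound the error in the bipartite and general cases. Sections~\ref{sec:convex} and~\ref{sec:renyi} derive the explicit formulas. Section~\ref{sec:sharp} discusses sharpness. The remaining proofs are in the appendices.

\section{Structure of the Optimal Matching}\label{sec:structure}

In this section and the next, capacities may vanish, and a cell may also be a single vertex. An item in such a cell is called an \emph{option}; it uses one unit of capacity at that vertex. Problems~\ref{pb:V} and~\ref{pb:W} keep their meaning.

A finite set of items $G$ is \emph{generic} if distinct subsets have distinct weights. Optimal matchings are then unique. This holds almost surely when the $\Lambda_e$ have no atoms. Let $\one_i$ be the $i$th unit vector and $\one_e=\sum_{i\in e}\one_i$. For $i\neq j$ put
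\begin{align*}
\partial_iV(G,b)&=V(G,b+\one_i)-V(G,b),\\
\Delta_{ij}(G,b)&=V(G,b)-V(G,b-\one_i)-V(G,b-\one_j)+V(G,b-\one_i-\one_j),
\end{align*}
with $\Delta_{ij}=0$ if $b_ib_j=0$. Clearly $0\le\partial_iV\le w_{\max}$, the largest weight in $G$.

\subsection{Alternating Trails}

Given two matchings $M$ and $M'$, an \emph{alternating trail} from $i_0$ is a sequence of distinct items $g_1,\dots,g_m$, taken alternately from $M'\setminus M$ and $M\setminus M'$, in which $g_k$ has cell $i_{k-1}i_k$. The last item may instead be an option at $i_{m-1}$. In particular, a trail contains at most one option.

\begin{lemma}[Adding one unit of capacity]\label{lem:trail}
Let $G$ be generic, and let $M$ and $M'$ be optimal for $b$ and $b+\one_i$. If $M'\ne M$, then $\deg_{M'}(i)=b_i+1$ and $M\triangle M'$ is an alternating trail from $i$. There is at most one $k\ge1$ with $i_k=i$, and such a $k$ is odd.
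\end{lemma}

We say that $i$ \emph{returns} if such a $k$ exists. In a bipartite instance no vertex returns.

\begin{lemma}[Complementarity~\cite{Sha}]\label{lem:shapley}
In a bipartite instance, $\Delta_{uv}(G,b)\ge0$ for every row $u$ and column $v$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:trail}.

\subsection{An Approximate Euler Identity}

If $V$ were smooth and homogeneous of degree one in the capacities and the multiplicities of the items, the following quantity would vanish:
\[
R(G,b)=\sum_ib_i\,\partial_iV(G,b)+\sum_{g\in G}\big[V(G,b)-V(G-g,b)\big]-V(G,b).
\]

\begin{proposition}\label{prop:euler}
Let $G$ be generic and $M$ optimal for $b$. Then
\[
R(G,b)=\sum_i\rho_i-\sum_{g=(ij,w)\in M}\Delta_{ij}(G-g,b),
\]
where the last sum omits options, $0\le\rho_i\le w_{\max}$, and $\rho_i=0$ unless $i$ returns.
\end{proposition}

\begin{proof}
For $g=(e,w)\in M$ we have $V(G,b)=w+V(G-g,b-\one_e)$. For $i\in e$, define
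\[
\rho_{i,g}=\partial_iV(G,b)-\partial_iV(G-g,b-\one_e)
=V(G,b+\one_i)-w-V(G-g,b+\one_i-\one_e).
\]
Then $0\le\rho_{i,g}\le w_{\max}$, and $\rho_{i,g}=0$ if $g$ belongs to the optimum $M'$ for $b+\one_i$. Items outside $M$ contribute nothing to $R$, so
\[
R=\sum_i(b_i-\deg_M(i))\,\partial_iV(G,b)
+\sum_{g=(e,w)\in M}\Big[\sum_{i\in e}\partial_iV(G,b)+V(G-g,b-\one_e)-V(G-g,b)\Big].
\]
The bracket equals $\rho_{i,g}+\rho_{j,g}-\Delta_{ij}(G-g,b)$ if $e=ij$, and $\rho_{i,g}$ if $e=\{i\}$. This gives the identity with
\[
\rho_i=(b_i-\deg_M(i))\,\partial_iV(G,b)+\sum_{g\in M\text{ at }i}\rho_{i,g}.
\]

If $M'=M$, every term vanishes. Otherwise, apply Lemma~\ref{lem:trail}. If $i$ does not return, then $\deg_M(i)=b_i$ and $M'$ keeps every item of $M$ at $i$, so $\rho_i=0$. If the trail ends on returning to $i$, then $\deg_M(i)=b_i-1$ and all these items are kept. If it continues, then $\deg_M(i)=b_i$ and exactly one of them is dropped. In both cases $\rho_i\le w_{\max}$.
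\end{proof}

\section{A Path between the Two Problems}\label{sec:path}

For real $K\ge1$, let $G_K$ be Poisson with intensity $K\Lambda$. Independently, let $B_K$ have independent coordinates, the $i$th being a sum of $b_i$ independent geometric variables on $\{1,2,\dots\}$ with mean $K$. This is a Yule process started from $b$ and observed at time $\log K$. Define
\[
f_b(K)=\frac1K\,\E V(G_K,B_K).
\]

\begin{proposition}[Interpolation]\label{prop:path}
We have $f_b(1)=\E V$, $\lim_{K\to\infty}f_b(K)=\E W$, and
\[
K^2f_b'(K)=\E R(G_K,B_K).
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:path}.
\end{proof}

We shall use the Mecke formula~\cite[Chapter~4]{LP}: for measurable $h\ge0$,
\[
\E\sum_{g\in G_K}h(g,G_K-g)=K\int\E h(g,G_K)\,\Lambda(dg).
\]
In particular,
\begin{equation}\label{eq:mecke}
\E\sum_{g=(ij,w)\in G_K}|\Delta_{ij}(G_K-g,B_K)|\le K\eta\sum_{ij:\,\Lambda_{ij}\ne0}\E|\Delta_{ij}(G_K,B_K)|.
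\end{equation}

\begin{remark}[Smoothing]\label{rem:smooth}
Suppose that there are no options, and move each weight independently by at most $\varepsilon$. Then $V$ changes by at most $\varepsilon|b|/2$. Also $\Phi_e(s)$ changes by at most $\varepsilon s$, so $\E W$ changes by at most $\varepsilon|b|/2$. We may therefore remove atoms at an arbitrarily small cost.
\end{remark}

\section{Comparison in the Bipartite Case}\label{sec:bip}

\begin{theorem}\label{th:bip}
Every bipartite instance satisfies
\[
(1-2\sqrt\eta)\,\E V\le\E W\le\E V.
\]
\end{theorem}

\begin{proof}
By Remark~\ref{rem:smooth} we may assume that there are no atoms. No vertex returns. Hence Propositions~\ref{prop:euler} and~\ref{prop:path}, Lemma~\ref{lem:shapley} and~\eqref{eq:mecke} give
\begin{equation}\label{eq:bipder}
0\le-K^2f_b'(K)\le K\eta\sum_{u,v}\E\Delta_{uv}(G_K,B_K),
\end{equation}
where $u$ ranges over rows and $v$ over columns. So $f_b$ is non-increasing, and $\E W\le\E V$.

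For the other inequality assume $0<\eta<1$. Keep each geometric term of $B_K$ independently, with probability $x$ at a row and $y$ at a column. Let $N_i$ be the number of terms kept at $i$, let $\tilde B$ be the resulting capacities, and put
\[
F(K,x,y)=\frac1K\E V(G_K,\tilde B)=\E f_N(K).
\]
This is a polynomial in $(x,y)$, non-decreasing in both variables on $[0,1]^2$. Moreover,
\begin{equation}\label{eq:thin}
F(K,x,y)\ge xy\,f_b(K).
\end{equation}
Indeed, at each vertex, distribute the items of an optimal matching for $B_K$ among the geometric terms, giving no term more items than its value. Each item keeps both of its terms with probability $xy$.

The operator $x\partial_x$ gives the expected sum, over the kept row terms, of the loss caused by removing that term. A geometric variable $\gamma$ with mean $K$ satisfies $\PP(\gamma\ge k)=K\,\PP(\gamma=k)$. Therefore, for bounded $\psi$,
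\[
\E[\psi(\gamma)-\psi(0)]=K\,\E[\psi(\gamma)-\psi(\gamma-1)].
\]
So removing a whole term has, on average, $K$ times the effect of removing one unit. Applying this at a row and at a column gives
\[
xy\,\partial_x\partial_yF=K\sum_{u,v}\E\big[N_uN_v\,\Delta_{uv}(G_K,\tilde B)\big]
\ge K\sum_{u,v}\E\Delta_{uv}(G_K,\tilde B)\ge0 .
\]
Here we used that $\Delta_{uv}\ge0$, and that it vanishes when $N_uN_v=0$. Averaging~\eqref{eq:bipder} over the initial capacities $N$ now yields
\begin{equation}\label{eq:pde}
-K^2\,\partial_KF\le\eta\,\partial_x\partial_yF .
\end{equation}

Let $\bar F(K)$ be the average of $F$ over $Q=[1-\delta,1]^2$. By monotonicity and~\eqref{eq:thin},
\[
\iint_Q\partial_x\partial_yF\,dx\,dy\le F(K,1,1)-F(K,1-\delta,1)\le\delta f_b(K)\le\delta\,\E V.
\]
Thus~\eqref{eq:pde} gives $-\bar F'(K)\le\eta\,\E V/(\delta K^2)$. Integrating over $K\ge1$ and using~\eqref{eq:thin} at $K=1$, we obtain
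\[
\E W\ge\bar F(\infty)\ge\bar F(1)-\frac\eta\delta\,\E V\ge\Big(1-\delta-\frac\eta\delta\Big)\E V.
\]
Take $\delta=\sqrt\eta$.
\end{proof}

\section{Comparison in the General Case}\label{sec:gen}

In a general graph $\Delta_{ij}$ has no fixed sign, and vertices may return. Both difficulties are removed by adding a few options. Assume that all weights lie in $(0,1]$, and fix $\varepsilon\in(0,1]$ and $\delta>0$. The \emph{perturbed instance} is obtained in two steps.
\begin{itemize}
\item Replace each weight $w$ by $(1-\varepsilon)w+\varepsilon U$, with $U$ independent and uniform on $[0,1]$. Each $\Lambda_{ij}$ then has density at most $\eta/\varepsilon$.
\item At each vertex, add options with intensity $\delta\,dz$ on $(0,1]$.
\end{itemize}
In the next two lemmas, $G_K$ is the process of the perturbed instance, and $a$ is any fixed vector of positive integer capacities.

\begin{lemma}[Decorrelation]\label{lem:decor}
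For each vertex $i$,
\[
\sum_{j\ne i}\E|\Delta_{ij}(G_K,a)|\le\frac1{K\delta}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:trail}, at most one option belongs to exactly one of the optimal matchings for $a-\one_i$ and $a$. We compute the expected number of such options by the Mecke formula.

Insert an option of weight $z$ at $j\ne i$. It is used under $a$ when $z>V(G_K,a)-V(G_K,a-\one_j)$. It is used under $a-\one_i$ when $z>V(G_K,a-\one_i)-V(G_K,a-\one_i-\one_j)$. These thresholds lie in $[0,1]$, and their difference is $\Delta_{ij}(G_K,a)$. The expected number is therefore at least $K\delta\sum_{j\ne i}\E|\Delta_{ij}(G_K,a)|$.
\end{proof}

\begin{lemma}[Returns are rare]\label{lem:return}
Under the capacities $a$, each vertex $i$ returns with probability at most $2\eta/(\varepsilon\delta)$.
\end{lemma}

\begin{proof}
Let $M$ and $M'$ be optimal for $a$ and $a+\one_i$, and suppose that $i$ returns. Let $C=\{g_1,\dots,g_k\}$ be the part of the trail up to the return. As $k$ is odd, its last item $g=(ij,w)$ lies in $M'\setminus M$. Put
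\[
h(r,s)=V(G_K-g,\,a+r\one_i+s\one_j).
\]
Then $w(M)=h(0,0)$ and $w(M')=w+h(0,-1)$. Optimality of $M'$ and $M$ gives
\begin{equation}\label{eq:interval}
h(1,0)-h(0,-1)\le w\le h(0,0)-h(-1,-1).
\end{equation}

Exchanging along $C$ changes the degree of $i$ by two and preserves all other degrees. So $M\triangle C$ is feasible for $a+2\one_i$ and contains $g$, while $M'\triangle C$ is feasible for $a-\one_i$ and avoids $g$. Their weights add up to $w(M)+w(M')$. Hence
\[
h(0,0)+h(0,-1)\le h(1,-1)+h(-1,0).
\]
The interval in~\eqref{eq:interval} consequently has length at most
\[
h(1,-1)+h(-1,0)-h(-1,-1)-h(1,0)=-\Delta_{ij}(G_K-g,a)-\Delta_{ij}(G_K-g,a+\one_i).
\]
Thus a return requires an item $g$ in some cell $ij$ whose weight lies in an interval, determined by $G_K-g$, of at most this length. By the Mecke formula, its probability is at most
\[
\frac{K\eta}\varepsilon\sum_{j\ne i}\E\big[|\Delta_{ij}(G_K,a)|+|\Delta_{ij}(G_K,a+\one_i)|\big].
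\]
Apply Lemma~\ref{lem:decor} to $a$ and to $a+\one_i$.
\end{proof}

\begin{theorem}\label{th:gen}
Every instance with weights in $(0,1]$ satisfies
\[
-4\eta^{1/3}|b|\le\E V-\E W\le\eta^{1/2}n.
\]
\end{theorem}

\begin{proof}
Assume $\eta>0$. In the perturbed instance, apply the two lemmas conditionally on $B_K$. Proposition~\ref{prop:euler} and~\eqref{eq:mecke} give
\[
-\frac{n\eta}{2\delta}\le\E R(G_K,B_K)\le\frac{n\eta}{2\delta}+\frac{2n\eta}{\varepsilon\delta}.
\]
Since $\int_1^\infty K^{-2}dK=1$, Proposition~\ref{prop:path} shows that $\E W-\E V$ obeys the same bounds for the perturbed instance.

Smoothing changes this difference by at most $\varepsilon|b|$. Adding options increases each of the two values by an amount in $[0,\delta n/2]$. For the original instance, therefore,
\[
-\varepsilon|b|-\frac{\delta n}2-\frac{n\eta}{2\delta}-\frac{2n\eta}{\varepsilon\delta}
\le\E V-\E W\le\varepsilon|b|+\frac{\delta n}2+\frac{n\eta}{2\delta}.
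\]
For the upper bound take $\delta=\sqrt\eta$ and let $\varepsilon\to0$. For the lower bound take $\varepsilon=\delta=\eta^{1/3}$ if $\eta\le1$, and use $n\le|b|$. If $\eta>1$, it follows from $\E W\le|b|/2$.
\end{proof}

\section{A Deterministic Convex Formula}\label{sec:convex}

\subsection{Lagrange Multipliers}

Put $\Psi_e(y)=\int(w-y)_+\,\Lambda_e(dw)$. For $s,y\ge0$,
\begin{equation}\label{eq:fenchel}
\Phi_e(s)\le sy+\Psi_e(y),\qquad\text{with equality if }s=\bar\Lambda_e(y).
\end{equation}
When $\eta$ is small, little is lost by letting the multiplier of the $i$th constraint in Problem~\ref{pb:W} depend on $\xi_i$ alone. Define
\begin{equation}\label{eq:P}
\cP=\inf\Big\{\sum_i\E[\xi_iX_i]+\sum_{ij}\E\Psi_{ij}(X_i+X_j):\ X_i=\phi_i(\xi_i),\ \phi_i\ge0\text{ measurable}\Big\},
\end{equation}
where the second sum runs over cells. The objective is convex in $(\phi_i)$.

\begin{proposition}\label{prop:P}
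Every instance satisfies $(1-6\sqrt\eta)\,\cP\le\E W\le\cP$. If there are no atoms, the infimum is attained at non-increasing functions $\phi_i$, and almost surely
\begin{equation}\label{eq:kkt}
T_i(X_i)\le\xi_i,\quad\text{with equality if }X_i>0,\qquad\text{where }T_i(y)=\sum_{j\ne i}\E\bar\Lambda_{ij}(y+X_j).
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:P}.
\end{proof}

If the weights are at most $1$, the choice $\phi_i=1/2$ shows that $\cP\le|b|/2$. Theorems~\ref{th:bip} and~\ref{th:gen} then give the following.

\begin{corollary}\label{cor:P}
Let $\eta<1/4$. Every bipartite instance satisfies
\[
(1-6\sqrt\eta)\,\cP\le\E V\le(1-2\sqrt\eta)^{-1}\cP.
\]
Every instance with weights in $(0,1]$ satisfies $|\E V-\cP|\le7\eta^{1/3}|b|$.
\end{corollary}

\begin{remark}[Cavity equations]
Condition~\eqref{eq:kkt} implies $\PP(X_i\le x)=\PP(\xi_i\ge T_i(x))$ for $x\ge0$. For $b\equiv1$ this reads
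\[
\PP(X_i\le x)=\exp\Big(-\sum_{j\ne i}\E\bar\Lambda_{ij}(x+X_j)\Big),
\]
which is the inhomogeneous form of the cavity equation of~\cite{MP,Ald,W12}. The functions $\phi_i$ are quantile functions up to a change of variable. The convexity of~\eqref{eq:P} is therefore a form of displacement convexity~\cite{McC}.
\end{remark}

\subsection{Which Pairs Are Matched}

\begin{proposition}\label{prop:prob}
Consider a bipartite instance with $\eta\le1/16$ in which $\Lambda_e$ has density at most $\ell_e$, and put $D=\sum_e\ell_e$. Let $m_e$ be the expected number of items of cell $e$ in the optimal matching. Let $m^*_{uv}=\E\bar\Lambda_{uv}(X_u+X_v)$ for a minimizer of~\eqref{eq:P}. Then
\[
\sum_e|m_e-m_e^*|\le5\eta^{1/4}\sqrt{D\cP}+\sqrt\eta\,|b|.
\]
\end{proposition}

\begin{proof}
Let $\sigma_e$ be the sign of $m_e-m^*_e$. Add $\varepsilon\sigma_e$ to the weights in cell $e$, discard non-positive weights, and call the new values $V_\varepsilon$ and $\cP_\varepsilon$. Reusing the old optimal matching and the old minimizer gives
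\[
\E V_\varepsilon\ge\E V+\varepsilon\sum_e\sigma_em_e,\qquad
\cP_\varepsilon\le\cP+\varepsilon\sum_e\sigma_em_e^*+\frac{\varepsilon^2D}2,
\]
because $\Psi_e'=-\bar\Lambda_e$ is $\ell_e$-Lipschitz. Also $\E V_\varepsilon\le\E V+\varepsilon|b|/2\le2\cP+\varepsilon|b|/2$. Theorem~\ref{th:bip} and Proposition~\ref{prop:P} yield $\E V_\varepsilon\le\cP_\varepsilon+\sqrt\eta\,(4\cP+\varepsilon|b|)$ and $\E V\ge(1-6\sqrt\eta)\cP$. Hence
\[
\sum_e|m_e-m^*_e|\le\frac{10\sqrt\eta\,\cP}\varepsilon+\frac{\varepsilon D}2+\sqrt\eta\,|b|.
\]
Optimize over $\varepsilon>0$.
\end{proof}

\begin{remark}[Gumbel weights]
Let $b\equiv1$, and let the pair $uv$ have surplus $\log\lambda_{uv}$ plus an independent standard Gumbel variable. Then $\bar\Lambda_{uv}(t)=\lambda_{uv}e^{-t}$. With $x_i=\E e^{-X_i}$ and $A_i=\sum_j\lambda_{ij}x_j$, condition~\eqref{eq:kkt} says that $e^{-X_i}=\min(1,\xi_i/A_i)$. Therefore
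\[
m^*_{uv}=\lambda_{uv}x_ux_v,\qquad x_i=\frac{1-e^{-A_i}}{A_i}.
\]
If $\lambda_{uv}=O(1/n)$, these are the matching probabilities up to a total error $O(n^{3/4})$. Transferable-utility markets with pair-specific shocks are studied by simulation in~\cite{CNS}.
\end{remark}

\subsection{The Unweighted Case}

\begin{corollary}[Inhomogeneous Karp--Sipser formula]\label{cor:KS}
Join each pair of $n$ vertices independently with probability $1-e^{-\lambda_{ij}}$, where $\lambda_{ij}=\lambda_{ji}\le\eta<1/4$. Put $k(x)=1-x+x\log x$. The expected size of a maximum matching differs by at most $7\eta^{1/3}n$ from
\begin{equation}\label{eq:KS}
\frac12\min_{x,x'\in[0,1]^n}\Big\{\sum_i\big(k(x_i)+k(x_i')\big)+\sum_i\sum_{j\ne i}\lambda_{ij}x_ix_j'\Big\}.
\end{equation}
\end{corollary}

\begin{proof}
Here $\Psi_{ij}(y)=\lambda_{ij}(1-y)_+$, so we may assume $0\le X_i\le1$ in~\eqref{eq:P}. We show that $\cP$ equals~\eqref{eq:KS}. Among events $A$ of probability $1-x$, the smallest value of $\E[\xi_i;A]$ is $k(x)$, attained at $A=\{\xi_i<-\log x\}$. For $\tau$ uniform on $[0,1]$ and $y,z\in[0,1]$,
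\[
y=\tfrac12\PP(y>\tau)+\tfrac12\PP(y>1-\tau),\qquad(1-y-z)_+=\PP(y\le\tau,\ z\le1-\tau).
\]
For fixed $\tau$ put $x_i=\PP(X_i\le\tau)$ and $x'_i=\PP(X_i\le1-\tau)$. Averaging over $\tau$ shows that $\cP$ is at least~\eqref{eq:KS}.

Conversely, given $x$ and $x'$, let $I_i$ and $I_i'$ be the indicators of $\xi_i<-\log x_i$ and $\xi_i<-\log x'_i$. Take $X_i=(I_i+I_i')/2$ and use
\[
2(1-X_i-X_j)_+\le(1-I_i)(1-I'_j)+(1-I_j)(1-I_i').\qedhere
\]
\end{proof}

Consider a stochastic block model with class sizes $a_rn$ and edge probabilities $c_{rs}/n$. Replacing $\lambda_{ij}$ by $c_{rs}/n$, also on the diagonal, changes~\eqref{eq:KS} by $O(1)$. For fixed $x'$ the optimal $x$ is then constant on classes, and conversely. So for all parameters the expected matching number is
\[
\frac n2\min_{x,x'}\Big\{\sum_ra_r\big(k(x_r)+k(x'_r)\big)+\sum_{r,s}a_ra_sc_{rs}x_rx_s'\Big\}+O(n^{2/3}),
\]
with $x_r,x'_r\in[0,1]$. Its fluctuations are $O(\sqrt n)$ by vertex exposure. With one class this is the formula of~\cite{KS}.

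\section{R\'enyi Entropy and the Assignment Problem}\label{sec:renyi}

We return to couplings with exact marginals and to perfect matchings. Fix $\alpha>1$ and $\kappa\ge0$. Let $C$ be a $p\times p$ matrix with entries in $[0,\kappa]$, and let $Z_{uv}$ be independent standard exponential variables. Define
\begin{align*}
A_p(C)&=\frac1p\min_{\sigma}\sum_{u=1}^p\big[C_{u\sigma(u)}+(pZ_{u\sigma(u)})^{\alpha-1}\big],\\
J_C(\mu,\nu)&=\min_{\pi\in\mathcal S_{\mu,\nu}}\sum_{u,v}\Big[C_{uv}\pi_{uv}+\frac{p^{2\alpha-2}}\alpha\,\pi_{uv}^\alpha\Big],
\end{align*}
where $\sigma$ ranges over permutations. The noise has pseudo-dimension $d=1/(\alpha-1)$. We write $\tilde O$ for a bound up to a constant and a power of $\log p$, both depending only on $\alpha$ and $\kappa$.

\begin{theorem}\label{th:renyi}
Let $\mu$ and $\nu$ be independent and uniform on the simplex of probability vectors on $p$ points. Uniformly in $C$,
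\[
\E A_p(C)=\E J_C(\mu,\nu)+\tilde O(p^{-1/2}).
\]
In particular,
\[
\E A_p(0)=\frac1\alpha\,\E\exp\Big[(\alpha-1)\Big(\log p^2-\max_{\pi\in\mathcal S_{\mu,\nu}}H_\alpha(\pi)\Big)\Big]+\tilde O(p^{-1/2}).
\]
Moreover, there is a constant $\beta_\alpha$ such that $\E A_p(0)=\beta_\alpha+\tilde O(p^{-1/2})$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:renyi}.
\end{proof}

For $\alpha=2$, the expected cost of the classical random assignment problem is thus $p^2/2$ times the expected minimum index of coincidence of~\cite{Ber}, up to $\tilde O(p^{-1/2})$.

\section{How Sharp Is the Comparison?}\label{sec:sharp}

\begin{proposition}
The exponent $1/2$ cannot be increased, either in Theorem~\ref{th:bip} or in the upper bound of Theorem~\ref{th:gen}.
\end{proposition}

\begin{proof}
Take $p$ rows, $p$ columns, $b\equiv1$, and items of weight $1$ with intensity $\eta=(\log p)^2/p$ in each cell. By Step~1 of Appendix~\ref{app:renyi}, a perfect matching exists with probability $1-o(1/p)$. So $\E V=p-o(1)$. On the other hand, $W(\xi)$ is at most the smaller of the row total and the column total of $\xi$. By the central limit theorem, $\E W\le p-c\sqrt p$ for some $c>0$. The relative gap is therefore at least of order $\sqrt\eta/\log(1/\eta)$.
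\end{proof}

\begin{remark}
The inequality $\E W\le\E V$ can fail outside the bipartite case. Take a triangle with $b\equiv1$, unit weights, and intensities tending to infinity. Then $\E V\to1$, while $W$ tends to $\min\{\frac12\sum_i\xi_i,\ \sum_i\xi_i-\max_i\xi_i\}$, whose mean is $9/8$.
\end{remark}

\section{Conclusions}

Independent random weights on the edges of a matching problem can be replaced by an entropy, provided that the capacities are replaced by Gamma variables. The relative error is at most $2\sqrt\eta$ in bipartite graphs. In general graphs with weights in $[0,1]$, the error is at most $4\eta^{1/3}$ per unit of capacity. The M\'ezard--Parisi and Karp--Sipser formulas are homogeneous cases of the resulting convex program.

We do not know whether the exponent $1/3$ can be raised to $1/2$, or whether a relative bound holds in general graphs with unbounded weights. The case of three or more marginals is also open. It corresponds to hypergraph matchings, where the difference of two optimal solutions is no longer a trail.

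\appendix

\section{Proof of Lemmas~\ref{lem:trail} and~\ref{lem:shapley}}\label{app:trail}

Let $M$ and $M'$ be matchings with $\deg_{M'}(i)>\deg_M(i)$. Each item has one end at each vertex of its cell. At every vertex, pair ends of $M\setminus M'$ with ends of $M'\setminus M$ until one type is exhausted. Some end of $M'\setminus M$ remains unpaired at $i$. Start there and follow the pairings until an unpaired end or an option is reached. This gives an alternating trail $T$ from $i$.

Paired ends cancel, and the unpaired ends at a vertex all have the same type. Hence at every vertex the degrees of $M\triangle T$ and $M'\triangle T$ lie between those of $M$ and $M'$. Also $\deg_{M'\triangle T}(i)<\deg_{M'}(i)$, and
\begin{equation}\label{eq:exchange}
w(M\triangle T)+w(M'\triangle T)=w(M)+w(M').
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:trail}]
If $\deg_{M'}(i)\le b_i$, then $M'$ is optimal for $b$, so $M'=M$. Otherwise take $T$ as above. Then $M'\triangle T$ is feasible for $b$, and $M\triangle T$ is feasible for $b+\one_i$. By~\eqref{eq:exchange} both are optimal, so $M'=M\triangle T$ by uniqueness.

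Suppose that $i_k=i_l$ with $k<l$ and $l-k$ even. Exchanging along $g_{k+1},\dots,g_l$ preserves all degrees. It changes $w(M)$ and $w(M')$ by opposite non-zero amounts, which contradicts optimality. So the indices $k$ with $i_k=i$ have distinct parities, and one of them is $0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shapley}]
Assume $b_ub_v\ge1$ and put $a=b-\one_u-\one_v$. Let $M'$ be optimal for $a+\one_u$ and $M$ for $a+\one_v$. We must show that $w(M)+w(M')\le V(G,a)+V(G,b)$. This is clear if $M'$ is feasible for $a$.

Otherwise $\deg_{M'}(u)>\deg_M(u)$, and we take the trail $T$ from $u$. It enters columns only through items of $M'$, so $\deg_{M'\triangle T}(v)\le\deg_{M'}(v)\le a_v$. Thus $M'\triangle T$ is feasible for $a$, and $M\triangle T$ is feasible for $b$. Conclude by~\eqref{eq:exchange}.
\end{proof}

\section{Proof of Proposition~\ref{prop:path}}\label{app:path}

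\begin{proof}
At $K=1$ we have $B_1=b$, so $f_b(1)=\E V$.

\paragraph{The derivative.}
A sum of $r\ge1$ geometric variables with mean $K$ equals $m$ with probability $P_m=\binom{m-1}{r-1}K^{-r}(1-1/K)^{m-r}$. Differentiation gives
\[
K\,\partial_KP_m=(m-1)P_{m-1}-mP_m .
\]
The probability $Q_m$ that $G_K$ has $m$ items satisfies
\[
K\,\partial_KQ_m=mQ_m-(m+1)Q_{m+1}.
\]
Given their number $m$, the items are i.i.d.\ with a law independent of $K$, and the conditional mean of $V$ is $O(m)$ uniformly in the capacities. So the series for $\E V(G_K,B_K)$ may be differentiated term by term. After summation by parts,
\[
K\,\partial_K\E V(G_K,B_K)=\E\sum_iB_{K,i}\,\partial_iV(G_K,B_K)+\E\sum_{g\in G_K}\big[V(G_K,B_K)-V(G_K-g,B_K)\big].
\]
Subtracting $\E V(G_K,B_K)$ gives the formula for $K^2f_b'$.

\paragraph{The limit.}
Realize each geometric variable as $\lceil Z/(-\log(1-1/K))\rceil$ with $Z$ standard exponential. Then $B_K/K\to\xi$ almost surely. Coordinates with $b_i=0$ vanish throughout, and the others have positive limits. The function $W$ is bounded, non-decreasing, and satisfies $W(t\xi)\ge tW(\xi)$ for $0\le t\le1$. Hence $\E W(B_K/K)\to\E W(\xi)$.

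Given $B_K$, let $K\Lambda'$ be the mean measure of an optimal matching. Then $\Lambda'\le\Lambda$, and the masses of the $\Lambda'_e$ are feasible for $W(B_K/K)$. Thus $f_b(K)\le\E W(B_K/K)$.

Conversely, condition on all the variables $Z$, and let $\pi$ be optimal for $W(\xi)$. Choose $\Lambda'_e\le\Lambda_e$ with mass at most $\pi_e$ and first moment $\Phi_e(\pi_e)$. Thin $G_K$ to intensity $(1-\varepsilon)K\Lambda'$. By the law of large numbers, the thinned set is feasible for $B_K$ with probability tending to one, and its weight divided by $K$ tends in probability to $(1-\varepsilon)W(\xi)$. Fatou's lemma gives $\liminf f_b(K)\ge(1-\varepsilon)\E W$. Let $\varepsilon\to0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:P}}\label{app:P}

\begin{proof}
By~\eqref{eq:fenchel}, $W(\xi)\le\sum_i\xi_iX_i+\sum_{ij}\Psi_{ij}(X_i+X_j)$ for all $X\ge0$. Thus $\E W\le\cP$. Increasing the weights by small independent amounts can only increase $\cP$. By Remark~\ref{rem:smooth}, it therefore suffices to prove the lower bound without atoms.

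\paragraph{A minimizer.}
Replacing $\phi_i$ by its non-increasing rearrangement preserves the law of $X_i$ and does not increase $\E[\xi_iX_i]$. For such a function, $\phi_i(s)\,\E[\xi_i;\xi_i\le s]\le\E[\xi_iX_i]$. A minimizing sequence is therefore bounded at each $s>0$. Helly's selection theorem and Fatou's lemma give a non-increasing minimizer.

With the other functions fixed, $\phi_i(s)$ must minimize
\[
y\longmapsto sy+\sum_{j\ne i}\E\Psi_{ij}(y+X_j)
\]
over $y\ge0$, for almost every $s$. This convex function has the continuous derivative $s-T_i(y)$, which proves~\eqref{eq:kkt}.

\paragraph{A nearly feasible plan.}
Put $\pi_{ij}=\bar\Lambda_{ij}(X_i+X_j)\in[0,\eta]$ and $S_i=\sum_{j\ne i}\pi_{ij}$. The variable $\pi_{ij}$ is a non-decreasing function of $\xi_i$ and $\xi_j$, and $\E[S_i\mid\xi_i]=T_i(X_i)\le\xi_i$. The equality case of~\eqref{eq:fenchel}, together with~\eqref{eq:kkt}, gives
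\[
\sum_{ij}\E\Phi_{ij}(\pi_{ij})=\sum_i\E[X_iT_i(X_i)]+\sum_{ij}\E\Psi_{ij}(X_i+X_j)=\cP.
\]

\paragraph{Restoring feasibility.}
Let $L_i=(1-\xi_i/S_i)_+$, with $L_i=0$ if $S_i=0$. The plan $(1-\max\{L_i,L_j\})\pi_{ij}$ is feasible. By concavity,
\[
W(\xi)\ge\sum_{ij}(1-L_i-L_j)\,\Phi_{ij}(\pi_{ij}).
\]
Given $(\xi_i,\xi_j)$, the variable $S_i-\pi_{ij}$ is a sum of independent terms in $[0,\eta]$. Its mean is at most $\xi_i$, so its variance is at most $\eta\xi_i$. Since $L_i\le\min\{1,(S_i-\xi_i)_+/\xi_i\}$, we obtain
\[
\E[L_i\mid\xi_i,\xi_j]\le\min\Big\{1,\ \frac\eta{\xi_i}+\frac12\sqrt{\frac\eta{\xi_i}}\Big\}\le\frac32\sqrt{\frac\eta{\xi_i}}.
\]
The right side decreases in $\xi_i$, whereas $\Phi_{ij}(\pi_{ij})$ is non-decreasing. Chebyshev's association inequality and $\E\xi_i^{-1/2}\le\Gamma(1/2)<2$ give
\[
\E[L_i\Phi_{ij}(\pi_{ij})]\le3\sqrt\eta\;\E\Phi_{ij}(\pi_{ij}).
\]
The same holds for $L_j$. Hence $\E W\ge(1-6\sqrt\eta)\cP$.
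\end{proof}

\section{Proof of Theorem~\ref{th:renyi}}\label{app:renyi}

\begin{proof}
Let $p$ be large, put $L=\log p$, and take any $\theta\in[L^{4\alpha},(2L)^{4\alpha}]$. View $Z_{uv}$ as the first point of a unit-rate Poisson process on $(0,\infty)$. Each point $z$ of that process gives an item of weight $\theta-C_{uv}-(pz)^{\alpha-1}$, when this is positive. With $b\equiv1$, this is a bipartite instance with $\eta\le\theta^d/p$ and
\[
\Phi_{uv}(s)=\max_{0\le r\le s}\{\theta r-c_{uv}(r)\},\qquad c_{uv}(r)=C_{uv}r+\frac{p^{\alpha-1}r^\alpha}\alpha.
\]
All the optimal values below have second moments bounded by a power of $p$. Events of probability $e^{-\Omega(L^2)}$ are therefore negligible.

\paragraph{Step 1: the optimal matching is perfect.}
We use the standard short augmenting path argument; see, for example,~\cite{FJ}. Let $H$ be the graph of cells with $Z_{uv}\le L^2/p$. The probability that some set of $s$ rows has at most $\min(2s,p/2)$ neighbours in $H$ is at most $p^{3s}e^{-sL^2/2}$. The same holds for columns. Outside an event of probability $e^{-\Omega(L^2)}$, no such set exists for any $s\ge1$.

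Let $M$ be a matching that misses a row $u$ and a column $v$. Direct the edges of $H$ from rows to columns and those of $M$ from columns to rows. Explore forwards from $u$. Unless an unmatched column is reached, the set of reached columns doubles at each round until its size exceeds $p/2$. Likewise, exploring backwards from $v$ reaches an unmatched row or more than $p/2$ columns. In every case there is an augmenting path with $O(L)$ new edges, all in $H$. In particular, $H$ has a perfect matching.

The new edges have total cost $O(L(\kappa+L^{2\alpha-2}))<\theta$, so the augmentation increases the weight. Hence the optimal matching is perfect, and
\begin{equation}\label{eq:step1}
\E V=p\theta-p\,\E A_p(C)+o(1).
\end{equation}

\paragraph{Step 2: normalizing the marginals.}
Let $\Sigma$ and $\Sigma'$ be the row and column totals of $\xi$. Dividing by them gives independent uniform vectors $\mu$ and $\nu$. Each $\Phi_{uv}$ is $\theta$-Lipschitz, so $W$ is $\theta$-Lipschitz for the $\ell_1$ norm. Thus
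\[
|\E W(\xi)-\E W(p\mu,p\nu)|\le\theta\big(\E|\Sigma-p|+\E|\Sigma'-p|\big)\le2\theta\sqrt p .
\]
Since $V\le p\theta$, Theorem~\ref{th:bip} gives
\begin{equation}\label{eq:step2}
\E V=\E W(p\mu,p\nu)+\tilde O(\sqrt p).
\end{equation}

\paragraph{Step 3: the optimal plan has exact marginals.}
Outside an event of probability at most $2p(1-L^2/p)^{p-1}$, all entries of $p\mu$ and $p\nu$ are at most $L^2$. The value $W(p\mu,p\nu)$ is the maximum of $\sum_e(\theta r_e-c_e(r_e))$ over $r\ge0$ with marginals at most $p\mu$ and $p\nu$. Suppose that a maximizer has total mass less than $p$. Then some row $u$ and some column $v$ are unsaturated.

Call a cell \emph{light} if $r_e\le3L^4/p$. In a light cell, $c_e'(r_e)<\theta/2$. Row $u$ has fewer than $p/(3L^2)$ cells that are not light, so the columns $v'$ with $uv'$ light have total capacity greater than $2p/3$. All these columns are saturated, since otherwise we could increase $r_{uv'}$. Similarly, the rows $u'$ with $u'v$ not light have total capacity less than $p/3$.

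Hence some $r_{u'v'}$ is positive with both $uv'$ and $u'v$ light. Increase $r_{uv'}$ and $r_{u'v}$ by a small amount, and decrease $r_{u'v'}$ by the same amount. This is feasible and improves the objective, a contradiction. So the marginals are exact, and
\[
W(p\mu,p\nu)=p\theta-p\,J_C(\mu,\nu).
\]
With~\eqref{eq:step1} and~\eqref{eq:step2}, this proves the first assertion. The second is the case $C=0$.

\paragraph{Step 4: the rate of convergence.}
Let $C=0$. By convexity and symmetry, we may use one function $\phi$ for all rows and one function $\chi$ for all columns in~\eqref{eq:P}. With $Z$ and $Z'$ independent standard exponential variables,
\[
\frac{\cP}p=\inf_{\phi,\chi\ge0}\E\Big[Z\phi(Z)+Z'\chi(Z')+\frac{(\theta-\phi(Z)-\chi(Z'))_+^{d+1}}{d+1}\Big],
\]
which depends on $\theta$ but not on $p$. By~\eqref{eq:step1} and Corollary~\ref{cor:P},
\[
\E A_p(0)=\theta-\cP/p+\tilde O(p^{-1/2}).
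\]
The single value $\theta=(\log2p)^{4\alpha}$ is admissible for every size $p'\in[p,2p]$. Hence $|\E A_{p'}(0)-\E A_p(0)|=\tilde O(p^{-1/2})$ for all such $p'$. Summing over dyadic scales shows that $\E A_p(0)$ converges, at the stated rate.
\end{proof}

\end{document}
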